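\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}

\begin{document}

\title{Optimal Active Hypothesis Testing with $2M-3$ Switchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential identification of one of $M$ hypotheses is studied when an action is chosen before each observation and changes of action are costly or limited. Earlier low-switching policies with optimal sample size control the number of switchings only on average. We show that in every model with finitely many actions and finite divergences, Chernoff's optimal expected sample size is attained asymptotically, under all hypotheses at once, by a deterministic policy that switches at most $2M-3$ times on every sample path. The bound is sharp for every $M$, and anomaly detection among $M$ processes is a worst case. In terms of the number $J$ of actions, the sharp bound is $3J-3$. We also determine the leading constant of the Bayesian risk for every switching budget and for switching costs comparable to the total observation cost. For anomaly detection we obtain the order of the excess risk at every budget. When the best strategy is to probe the anomalous process, the excess at observation cost $c$ is an iterated logarithm of $1/c$, with one more logarithm for every $M-1$ further switchings. It is bounded exactly when the budget is at least $(M-1)\log^*(1/c)-O(1)$.
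\end{abstract}

\begin{IEEEkeywords}
Active hypothesis testing, anomaly detection, switching budget, switching cost.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{onsider} a decision maker who must find out which of $M$ hypotheses is true. Before each observation it selects an action, such as a process to probe or a drug to administer. An observation costs $c$ and a wrong declaration costs $1$. A change of action may require moving an aircraft or altering a treatment, so it has a price, and there may be a limit on how often it can be done. We ask how many changes an optimal test needs.

Without switching restrictions this is Chernoff's sequential design of experiments \cite{Chernoff}, which adds a choice of action to Wald's sequential test \cite{Wald}. The best expected sample size under hypothesis $i$ is asymptotically $T_i\log(1/c)$, where $T_i$ is the value of a linear program. The theory was developed further in \cite{Bessler,KS,NAV,NJ}, and Cohen and Zhao \cite{CZ} gave a deterministic optimal policy for anomaly detection. Recent results on lower-order terms can be found in \cite{PC}.

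Vaidhiyan and Sundaresan \cite{VS} introduced switching costs into the general problem. Their Sluggish policy makes the expected number of switchings an arbitrarily small multiple of $\log(1/c)$. For a single anomalous process, Qin, Chen, Feng, Zhao, Yang and Hu \cite{DBS} proposed the Deterministic Bounded Switching (DBS) policy, whose expected number of switchings is bounded. They obtain asymptotic optimality when a switching costs $o(c\log(1/c))$ and order optimality when it costs more. Lambez and Cohen \cite{LC} obtained a bounded expectation with multiple plays, and Ubl, Robinson and Hale \cite{URH} treated search over many sequences. Work of Mergen, which we know only through the summary in \cite[Sec.~D.3]{PC}, finds an excess cost that is bounded or of order $\log\log\log(1/c)$ when the optimal allocation is nondegenerate. These results concern expected cost. They do not say whether optimality survives a limit that holds on every sample path, or what the smallest such limit is.

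In this paper we answer both questions. The main result, Theorem~\ref{thm:main}, is that $\min\{2M-3,\,3J-3\}$ switchings suffice in every model with $M$ hypotheses and $J$ actions, and that neither number can be lowered. The anomaly detection model of \cite{DBS} turns out to be extremal among all models with $M$ hypotheses. The proof rests on Theorem~\ref{thm:value}, which reduces the problem to a finite deterministic one for any budget and any matrix of switching costs of order $c\log(1/c)$. That theorem also supplies the exact constant in the comparable-cost scenario of \cite{DBS}. Finally, Theorem~\ref{thm:tower} determines how the excess risk of anomaly detection decreases with the budget, all the way down to a bounded number of observations.

Several ingredients are classical. A short exploration followed by the optimal design for the estimated hypothesis is due to Kiefer and Sacks \cite{KS}. Each stage of our policy is a matrix sequential probability ratio test, as in \cite{Lorden77}. The exploration uses the greedy rule of generalized binary search \cite{Dasgupta}, and decision trees were applied to active testing in \cite{GJL}. Hard switching limits were treated computationally by Hardwick and Stout \cite{HS}. For bandit regret, Simchi-Levi and Xu \cite{SX} found phases whose length is the number of arms minus one, and Agarwal \emph{et al.} \cite{AAAK} found iterated logarithms in selection problems with few rounds. Theorem~\ref{thm:tower} has analogues of both features.

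Sec.~\ref{sec:model} gives the model and Sec.~\ref{sec:policy} the policy. Sec.~\ref{sec:analysis} states the theorems and compares them with earlier policies. Sec.~\ref{sec:num} evaluates an example, and Sec.~\ref{sec:concl} concludes. Full proofs are in the Appendix.

\section{System Model and Problem Formulation}
\label{sec:model}

\subsection{System Model}
Let $\cM=\{1,\dots,M\}$ with $M\ge2$. Hypothesis $H_i$ has prior probability $\pi_i>0$, and $P_i$, $E_i$ denote probability and expectation under it. There are $J<\infty$ actions. Under $H_i$, action $a$ yields an observation with known density $p_i^a$, independently of the past. We assume that all Kullback--Leibler divergences
\[
D_a(i,j)\triangleq D(p_i^a\|p_j^a)
\]
are finite. Action $a$ \emph{separates} $i$ and $j$ if $D_a(i,j)>0$, and we assume that every pair is separated by some action. The \emph{classes} of $a$ are the maximal sets of hypotheses having the same distribution under $a$. Since $D_a(i,j)$ depends only on the classes $\cC\ni i$ and $\cC'\ni j$, we also write it as $D_a(\cC,\cC')$.

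A policy $\Gamma=(\tau,\delta,\phi)$ consists of a stopping time, a decision, and a rule selecting the action $\phi(n)$ at each time $n$. It may use an independent random seed, which we regard as part of the history. A \emph{visit} is a maximal run of observations under one action. A \emph{switching} is the passage from one visit to the next.

\emph{Anomaly detection} is the special case with $J=M$, $p_m^m=g$, and $p_m^a=f$ for $a\ne m$. Action $a$ probes process $a$, and $H_m$ says that process $m$ is anomalous. Put $D_g=D(g\|f)$ and $D_f=D(f\|g)$. As in \cite{CZ,DBS}, we distinguish
\[
\text{Case I: } D_g>\frac{D_f}{M-1},\qquad
\text{Case II: } D_g<\frac{D_f}{M-1},
\]
and write $I^*=\max\{D_g,D_f/(M-1)\}$. Several anomalies, multiple plays and heterogeneous processes are other instances of the general model.

\subsection{Objective}
A switching from $a$ to $b$ costs $s(a,b)\ge0$, with $s(a,a)=0$. With $\alpha_i=P_i(\delta\ne i)$, the Bayesian risk is
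\[
R(\Gamma)=\sum_i\pi_i\Big(\alpha_i+cE_i\tau+E_i\sum_{n<\tau}s(\phi(n),\phi(n+1))\Big).
\]
A policy has \emph{budget} $K\in\{0,1,\dots,\infty\}$ if it makes at most $K$ switchings on every sample path. Let $R_K^*$ be the infimum of $R(\Gamma)$ over such policies. The model is fixed, $c\to0$, and $L\triangleq\log(1/c)$.

With free and unlimited switching, the optimal risk is asymptotic to $cL\sum_i\pi_iT_i$, where
\begin{equation}
\label{eq:LP}
T_i=\min\Big\{\sum_a w(a):\ w\ge0,\ \sum_a w(a)D_a(i,j)\ge1\ \text{for all } j\ne i\Big\}.
\end{equation}
In anomaly detection, $T_i=1/I^*$.

\subsection{Statistics}
Let $Z_{ij}(n)$ be the log-likelihood ratio (LLR) of $H_i$ against $H_j$ after $n$ observations. In anomaly detection, $N_m(n)$ is the number of observations of process $m$ up to time $n$, and $S_m(n)$ is the sum of $\log(g/f)$ over them.

We need one combinatorial quantity. A \emph{decision tree} for $\cU\subseteq\cM$ identifies an unknown member of $\cU$ by adaptive queries. A query names an action and is answered, without noise, by the class of the unknown member. Let $h(\cU)$ be the least depth of such a tree, with $h(\emptyset)=0$. The function $h$ is monotone, and $h(\cU)\le|\cU|-1$ for nonempty $\cU$. In anomaly detection equality holds, because a query splits off at most one hypothesis.

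\section{The ECR Policy}
\label{sec:policy}

\subsection{The ECR Policy}
The Explore--Confirm--Recover (ECR) policy follows a plan that is prepared in advance and does not depend on $c$.

\begin{definition}
A \emph{plan with budget $K$} assigns to each $i\in\cM$ a finite list of entries $(a_{i,t},x_{i,t})$, $1\le t\le\nu_i$, each consisting of an action and a \emph{duration} $x_{i,t}\ge0$. With
\[
z_{i,t}(j)\triangleq\sum_{u\le t}x_{i,u}D_{a_{i,u}}(i,j),
\]
the lists must satisfy the following conditions.
\begin{itemize}
\item[(P1)] If $j\ne i$, $0\le t\le\nu_i$, and none of $a_{i,1},\dots,a_{i,t}$ separates $i$ and $j$, then both lists have more than $t$ entries, their first $t$ entries agree, and $a_{i,t+1}=a_{j,t+1}$.
\item[(P2)] $z_{i,\nu_i}(j)\ge1$ for all $j\ne i$.
\item[(P3)] $\nu_i\le K+1$, and for every $t\le\nu_i$ and every class $\cC\not\ni i$ of $a_{i,t}$,
\[
t+h\big(\{j\in\cC: z_{i,t-1}(j)<1\}\big)\le K+1.
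\]
\end{itemize}
\end{definition}

The policy runs in stages and keeps a candidate set $\cS$, initially $\cM$. At stage $t$, all $i\in\cS$ prescribe the same action $a=a_{i,t}$ and have the same vector $z_{i,t-1}$, by (P1). Call a class $\cC$ of $a$ \emph{expected} if it meets $\cS$. For distinct classes put
\[
b(\cC,\cC')=\begin{cases}
x_{i,t}D_a(\cC,\cC')L+\sqrt L, & \text{if $\cC$ is expected and } i\in\cC\cap\cS,\\
L, & \text{if $\cC$ is not expected.}
\end{cases}
\]
By (P1), the choice of $i$ does not matter. The policy samples action $a$, at least once, until the LLR of some class $\cC$ against every other class $\cC'$ is at least $b(\cC,\cC')$. Only the observations of the current stage enter these LLRs. The class $\cC$ is then \emph{accepted}.
\begin{itemize}
\item If $\cC$ is expected, replace $\cS$ by $\cS\cap\cC$. If now $\cS=\{i\}$ and $t=\nu_i$, stop and declare $i$. Otherwise go to stage $t+1$.
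\item If $\cC$ is not expected, start the \emph{recovery}. Let $\cU=\{j\in\cC:z_{i,t-1}(j)<1\}$, where $i\in\cS$. Run a decision tree for $\cU$ of depth at most $\min\{K+1-t,M\}$, answering each query by one stage with all thresholds equal to $L$, and declare the result. If $\cU$ is empty or an answer matches no branch, stop and declare $1$.
\end{itemize}
There are at most $K+1$ stages, so the policy has budget $K$.

\subsection{Explanation}
List $i$ describes the typical run under $H_i$, with time measured in units of $L$. An entry of duration zero costs only $O(\sqrt L)$ observations. It is reliable enough to steer the search, but not to discard a hypothesis. Condition (P1) says that the plan uses only what has been learned so far. Condition (P2) says that the final evidence is sufficient. Condition (P3) keeps enough switchings in reserve to decide among the surviving hypotheses if an earlier stage turns out to have been wrong.

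Exploration may take $M-1$ stages, confirmation by a solution of \eqref{eq:LP} may take $M-1$, and recovery may take $M-2$. Adding these gives about $3M$. The proof of Theorem~\ref{thm:main} shows that, for a suitable plan, the three phases cannot all be long on the same path.

\subsection{Example}
Take anomaly detection in Case I with $M=5$. Let list $m$ consist of processes $1,\dots,m-1$ with duration zero, followed by process $m$ with duration $1/D_g$. If process 3 is anomalous, the policy typically looks briefly at processes 1 and 2 and then stays at process 3 until it stops.

With small probability it passes over process 3, arrives at process 5 with $\cS=\{5\}$, and finds that process normal. This class is not expected. Hypotheses $1,\dots,4$ all survive, and three more visits may be needed to decide among them. Such a path has $7=2M-3$ switchings.

\section{Performance Analysis and Comparison}
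\label{sec:analysis}

\subsection{Performance Analysis}
For a nonnegative matrix $\lambda$ with zero diagonal, define
\begin{equation}
\label{eq:V}
V_K(\lambda)=\inf\ \sum_i\pi_i\Big(\sum_{t\le\nu_i}x_{i,t}+\sum_{t<\nu_i}\lambda(a_{i,t},a_{i,t+1})\Big),
\end{equation}
where the infimum is over plans with budget $K$.

\begin{theorem}[Exact Asymptotic Risk]
\label{thm:value}
Fix $K\le\infty$, and suppose that $s(a,b)/(cL)\to\lambda(a,b)<\infty$ for all $a,b$. If $K+1<h(\cM)$, then $R_K^*\ge\min_i\pi_i$. Otherwise the infimum in \eqref{eq:V} is attained, and the ECR policy of a minimizing plan satisfies
\[
R(\mathrm{ECR})\sim V_K(\lambda)\,cL\sim R_K^*\quad\text{as } c\to0.
\]
\end{theorem}

\begin{IEEEproof}
See Appendix A. For the lower bound, we run an arbitrary policy under all hypotheses on one probability space. With probability tending to one, the $M$ rescaled runs form a plan.
\end{IEEEproof}

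\begin{theorem}[Number of Switchings Needed for Optimality]
\label{thm:main}
\mbox{}

(a) Every model has an ECR policy with budget $K_0=\min\{2M-3,\,3J-3\}$ such that
\[
\alpha_i=O(c),\qquad E_i\tau\le(T_i+o(1))L\qquad\text{for all } i.
\]
In particular, if $s=o(cL)$, then $R_K^*\sim cL\sum_i\pi_iT_i$ for all $K\ge K_0$.

(b) For every $M\ge2$ and $K<2M-3$, anomaly detection in Case I satisfies
\begin{equation}
\label{eq:strict}
\liminf_{c\to0}\frac{R_K^*}{cL}>\sum_i\pi_iT_i,
\end{equation}
even when $s=0$. For every $J\ge2$, there is a Gaussian model with $J$ actions that satisfies \eqref{eq:strict} for all $K<3J-3$.
\end{theorem}

\begin{IEEEproof}
See Appendix B. The main step is the bound $2M-3$. Exploration and recovery can both be slow only in a large set of hypotheses from which every action splits off at most one member. The divergence vectors of the actions that can trigger a long recovery in that set lie in a space of small dimension. A basic solution of \eqref{eq:LP} therefore contains few such actions, and we schedule them first. The construction is explicit. It requires solving the $M$ programs \eqref{eq:LP} and a number of further steps that is polynomial in $M$ and $J$.
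\end{IEEEproof}

For anomaly detection we can describe the whole dependence on $K$. Let
\[
\ell_0=L,\qquad \ell_{k+1}=\max\{1,\log\ell_k\},\qquad \log^*L=\min\{k:\ell_k=1\}.
\]
Measure the excess risk in observations, by $\Delta_K=R_K^*/c-L/I^*$. The smallest budget that allows a small error probability is $h(\cM)-1=M-2$.

\begin{theorem}[Excess Risk of Anomaly Detection]
\label{thm:tower}
Suppose that $\log(g/f)$ has finite variance under $f$ and $g$, and that $s=O(c)$. Let $r=M-1$ in Case I and $r=1$ in Case II. For finite $K\ge M-2$, define integers $q,\rho$ by
\[
K-(M-2)=qr+\rho,\qquad 0\le\rho<r.
\]

(a) There are constants $C,c_0>0$, independent of $K$, such that for $c<c_0$,
\[
\ell_q/C-C\le\Delta_K\le C\ell_q.
\]
Hence a budget $K=K(c)$ gives $R_K^*=cL/I^*+O(c)$ if and only if $K\ge r\log^*L-O(1)$.

(b) Suppose that $M\ge3$ and $D_g\ge D_f$, and order the processes so that $\pi_1\ge\dots\ge\pi_M$. For every fixed $K\ge M-2$,
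\[
\Delta_K\sim\kappa_\rho\,\ell_q,\qquad
\kappa_\rho=\frac1{D_f}\sum_{m=1}^M\pi_m(m-1-\rho)^+-\frac{\pi_M}{D_g}\mathbf 1\{\rho=0\}>0.
\]
\end{theorem}

\begin{IEEEproof}
See Appendix C. For the lower bound, we feed the policy data that fit no hypothesis: all processes are normal in Case I, and all are anomalous in Case II. On such data, an efficient policy can increase its elapsed time by at most one exponentiation per $r$ visits. Yet it must reach a time of order $L$ before its last $M-2$ visits. The upper bounds use thresholds that grow at this rate.
\end{IEEEproof}

\subsection{Comparison with the DBS Policy}
The DBS policy bounds the mean number of switchings in one model. Theorem~\ref{thm:main} bounds the number itself, in every model. For example, when one of $J$ heterogeneous processes is probed at a time, $3J-3$ switchings suffice for any family of possible anomalous sets, even an exponentially large one. When $s\sim\lambda cL$, the guarantee in \cite{DBS} holds up to a constant factor. Theorem~\ref{thm:value} with $K=\infty$ gives the optimal constant, and the cost may depend on the origin and destination of a switching.

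The DBS rule is biased toward Case I because that case needs fewer switchings on average. Under a budget the order is reversed for $M\ge3$. By Theorem~\ref{thm:tower}, first-order optimality needs $M-1$ switchings in Case II and $2M-3$ in Case I.

\subsection{Comparison with the R-SPRT Policy}
The R-SPRT policy discussed in \cite{DBS} applies a full sequential probability ratio test (SPRT) to the processes in random order and never returns to one. It has a finite budget, but its leading constant is not optimal. In the setting of Theorem~\ref{thm:tower}(b), the same idea is asymptotically optimal at the smallest budget $K=M-2$, provided the processes are ordered by prior probability and the last is left untested. Each of the next $M-1$ switchings allows one more of these tests to be replaced by a brief look.

\section{Numerical Results}
\label{sec:num}
Table~\ref{tab} evaluates Theorem~\ref{thm:tower}(b) for $M=5$, a uniform prior, and $D_f=D_g=D$, as for a Gaussian mean shift. The entries are asymptotic formulas, not simulations. At $K=3$ the optimal risk is $2.8$ times its unconstrained value. At $K=6$ the factor is still $1.2$, and at $K=7$ it is $1$. The same four coefficients then recur on smaller and smaller scales.

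\begin{table}[h]
\centering
\caption{Leading term of $D\Delta_K$ for five equally likely processes}
\label{tab}
\begin{tabular}{c|cccc}
 & $\rho=0$ & $\rho=1$ & $\rho=2$ & $\rho=3$\\ \hline
$K=3+\rho$ & $1.8\,L$ & $1.2\,L$ & $0.6\,L$ & $0.2\,L$\\
$K=7+\rho$ & $1.8\log L$ & $1.2\log L$ & $0.6\log L$ & $0.2\log L$\\
$K=11+\rho$ & $1.8\log\log L$ & $1.2\log\log L$ & $0.6\log\log L$ & $0.2\log\log L$
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:concl}
First-order optimality in active hypothesis testing never requires more than $2M-3$ switchings, and anomaly detection can require all of them. With a smaller budget, or with switching costs comparable to the observation cost, the optimal constant is the value of a finite planning problem. In anomaly detection, a bounded excess requires a budget of order $\log^*(1/c)$.

All results are for a fixed model as $c\to0$, and Theorem~\ref{thm:tower} does not cover the boundary $D_g=D_f/(M-1)$. The second-order effect of a budget in general models remains open.

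\appendix

We use three standard facts: Wald's identities; the bound $e^{-b}$ on the probability that the LLR of a false law against the true one ever reaches $b$; and Lorden's bound \cite{Lorden70}. The last says that a random walk whose increments have mean $\mu>0$ and finite variance reaches level $b\ge0$ in expected time at most $b/\mu+C$, with $C$ independent of $b$.

\subsection{The Proof of Theorem \ref{thm:value}}

\textit{1) The Asymptotic Lower Bound}

We couple the runs of a policy under the $M$ hypotheses. For each visit number $t$, action $a$ and class $\cC$ of $a$, draw an independent i.i.d. sequence from the distribution of $\cC$ under $a$. All runs use the same random seed. If the $t$-th visit of run $i$ uses action $a$, it reads the sequence indexed by $t$, $a$ and the class containing $i$. Run $i$ has law $P_i$. Two runs coincide until they begin a visit to an action that separates their hypotheses.

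\begin{lemma}
\label{lem:forced}
Let $\Gamma$ stop almost surely under every hypothesis. Let $\sigma\le\tau$ be a stopping time, let $\cE\subseteq\{\sigma<\infty\}$ be determined by the history at $\sigma$, and let $\cU\subseteq\cM$. Suppose that on $\cE$, every continuation after $\sigma$ contains fewer than $h(\cU)$ visits to actions that separate members of $\cU$. If $\Lambda_j$ is the likelihood ratio of $P_j$ to a reference law $P_*$ on the history at $\sigma$, then
\[
\sum_{j\in\cU}\alpha_j\ge E_*\Big[\min_{j\in\cU}\Lambda_j;\ \cE\Big].
\]
\end{lemma}

\begin{IEEEproof}
Fix a history in $\cE$ and couple its continuations under $j\in\cU$ as above. Once the sequences are fixed, these continuations branch only according to the classes of the visited actions. If all of them ended in correct declarations, they would form a decision tree for $\cU$ of depth less than $h(\cU)$. Hence $\sum_{j\in\cU}P_j(\delta\ne j\mid\text{history})\ge1$. Multiply the $j$-th term by $\Lambda_j$ and integrate over $\cE$ under $P_*$.
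\end{IEEEproof}

Taking $\sigma=0$ and $\cU=\cM$ proves the assertion for $K+1<h(\cM)$. If $K+1\ge h(\cM)$, a plan exists: follow an optimal decision tree and give every entry the same large duration. The set in (P3) is then empty or a node of that tree at depth $t$.

\begin{proposition}
\label{prop:lower}
If $K+1\ge h(\cM)$, then $\liminf R_K^*/(cL)\ge V_K(\lambda)$.
\end{proposition}

\begin{IEEEproof}
It suffices to consider policies with risk $O(cL)$, so that $\alpha_i=O(cL)$ and $E_i\tau=O(L)$. Fix $\varepsilon\in(0,1/2)$. Form list $i$ from the visits of coupled run $i$, taking as durations the visit lengths divided by $(1-2\varepsilon)L$. We show that these random lists form a plan with probability tending to one.

Since $\tau/L$ is tight, the strong law, applied to the observations of each action, shows that with probability tending to one
\[
Z_{ij}(n)\le\sum_{k\le n}D_{\phi(k)}(i,j)+\varepsilon L
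\]
in run $i$, for all $i,j$ and all $n\le\tau$. On this event,
\begin{equation}
\label{eq:alive}
z_{i,t}(j)<1\ \Longrightarrow\ Z_{ij}<(1-\varepsilon)L\ \text{ at the end of visit $t$ of run $i$.}
\end{equation}

For $j\ne i$, a change of measure gives
\[
P_i\big(Z_{ij}(\tau)<(1-\varepsilon)L\big)\le\alpha_i+e^{(1-\varepsilon)L}\alpha_j\to0.
\]
With \eqref{eq:alive}, this gives (P2).

If the first $t$ actions of run $i$ do not separate $i$ and $j$, the two runs agree through visit $t$ and make the same next choice. When (P2) holds, that choice is not to stop. This gives (P1).

For (P3), let $K<\infty$. Fix $i$, a number $t\le K+1$, an action $a$, and a subset $\cU$ of one class of $a$ with $h(\cU)>K+1-t$. Let $\cE$ be the event that a $t$-th visit begins, that it uses $a$, and that $Z_{ij}<(1-\varepsilon)L$ for all $j\in\cU$ just before it. This visit does not separate members of $\cU$, and at most $K+1-t$ visits follow. Lemma~\ref{lem:forced} with $P_*=P_i$ gives
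\[
P_i(\cE)\le e^{(1-\varepsilon)L}\sum_j\alpha_j\to0.
\]
There are finitely many choices of $(i,t,a,\cU)$, so \eqref{eq:alive} gives (P3).

For small $c$ we have $s\ge(1-2\varepsilon)cL\lambda$ entrywise. Whenever the lists form a plan, the prior-weighted observation and switching cost of the $M$ runs is therefore at least $(1-2\varepsilon)cLV_K(\lambda)$. Take expectations, let $c\to0$, and then let $\varepsilon\to0$.
\end{IEEEproof}

\textit{2) Performance of the ECR Policy}

\begin{proposition}
\label{prop:upper}
For any fixed plan, the ECR policy has $\alpha_i=O(c)$ and $E_i\tau\le(\sum_tx_{i,t}+o(1))L$. Its expected switching cost under $H_i$ is at most $(\sum_{t<\nu_i}\lambda(a_{i,t},a_{i,t+1})+o(1))cL$.
\end{proposition}

\begin{IEEEproof}
The number of stages is at most $\max_i\nu_i+M$. Under $H_j$, consider two events:
\begin{itemize}
\item $Z_{ij}(n)\ge L$ for some $i\ne j$ and some $n$;
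\item some stage accepts a class that does not contain $j$ and whose thresholds equal $L$.
\end{itemize}
Each has probability $O(c)$. Suppose that neither occurs. After $t$ stages with expected outcomes, the thresholds ensure that $Z_{ij}\ge z_{i,t}(j)L$ for every $i\in\cS$. By (P2), the policy cannot finish a list $i\ne j$. If recovery starts at stage $t$, then $j\in\cC$ and $z_{i,t-1}(j)<1$, so $j\in\cU$. All recovery queries are answered correctly, and $j$ is declared. Hence $\alpha_j=O(c)$.

Now work under $H_i$. Let $l$ be the LLR of $i$ against $j$ for one observation of an action $a$ that separates them. The function $\theta\mapsto E_ie^{-\theta l}$ is finite on $[0,1]$ and has right derivative $-D_a(i,j)$ at zero. For each $\varepsilon\in(0,1)$, the Chernoff bound therefore shows that a sum of $n$ such terms is below $(1-\varepsilon)nD_a(i,j)$ with exponentially small probability.

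A stage ends no later than the time at which the true class $\cC$ meets all its thresholds. Its conditional expected length is thus at most
\[
\max_{\cC'\ne\cC}\frac{b(\cC,\cC')}{(1-\varepsilon)D_a(\cC,\cC')}+O_\varepsilon(1),
\]
where an empty maximum is zero. This is $O(L)$ for every stage. As $\varepsilon$ is arbitrary, the expected length is at most $(x_{i,t}+o(1))L$ for stage $t$ if all earlier stages accepted the true class.

The probability that some stage accepts a false class is $O(e^{-\sqrt L})$. The stages after such an acceptance contribute $o(L)$ expected observations and $o(cL)$ expected switching cost. Until then the policy follows list $i$. This proves both bounds.
\end{IEEEproof}

\textit{3) Existence of a Minimizing Plan}

For finite $K$ there are finitely many patterns of actions, and a minimizing sequence has bounded durations. Conditions (P1) and (P2) pass to a subsequential limit. So does (P3), because $h$ is monotone and a strict inequality $z_{i,t-1}(j)<1$ in the limit holds eventually along the subsequence.

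For $K=\infty$, call an entry of list $i$ \emph{splitting} if it separates $i$ from some hypothesis for the first time. There are at most $M-1$ of these. Each maximal stretch of other entries is shared by all hypotheses not yet separated from $i$, and we modify it identically in their lists.

Move all the duration of each action to its first occurrence in the stretch. These first occurrences start at most $J$ pieces. If an action occurs at positions $u<u'$ of one piece, delete positions $u+1,\dots,u'$, whose durations are zero. This preserves (P1) and (P2) and does not increase the cost. Repeating leaves at most $J^2$ entries per stretch, and the resulting plan has budget $M(J^2+2)$. So the finite case applies. Together with Propositions~\ref{prop:lower} and~\ref{prop:upper}, this proves Theorem~\ref{thm:value}.

\subsection{The Proof of Theorem \ref{thm:main}}

By (P2), the total durations that list $i$ assigns to the actions are feasible in \eqref{eq:LP}. Hence $V_K(0)\ge\sum_i\pi_iT_i$. Call a plan \emph{efficient} if these totals are optimal in \eqref{eq:LP} for every $i$. By Theorem~\ref{thm:value} and Proposition~\ref{prop:upper}, it suffices to rule out efficient plans for part (b) and to construct them for part (a).

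\textit{1) The Lower Bounds}

In anomaly detection, averaging the constraints of \eqref{eq:LP} for hypothesis $m$ gives
\[
D_gw(m)+\frac{D_f}{M-1}\sum_{k\ne m}w(k)\ge1.
\]
In Case I, the unique optimum therefore puts all weight on process $m$.

In an efficient plan, let $t_m$ be the first position of action $m$ in list $m$, and choose $m$ with $t_m$ largest. For $k\ne m$, lists $k$ and $m$ have the same actions up to and including the first action in $\{k,m\}$, by (P1). That action is $k$, since otherwise $t_k>t_m$. Thus $t_m\ge M$. All earlier durations in list $m$ are zero. Condition (P3) at position $t_m$, with $\cC=\cM\setminus\{m\}$, gives $K+1\ge M+(M-2)$.

For the bound in terms of $J$, let action $a$ observe coordinate $a$ of a vector in $\mathbb R^J$ with standard Gaussian noise. Let $\eta=(2J)^{-1/2}$, and let $e_1,\dots,e_J$ be the unit vectors. The hypotheses are the vector $0$, the vectors $3e_b$, and all vectors with one coordinate equal to $1$ and the others in $\{0,\eta\}$.

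Action $b$ alone shows that $T_{3e_b}\le1/2$. For hypothesis $0$, the alternative $e_a$ forces $w(a)\ge2$, and $w\equiv2$ is feasible. So in an efficient plan, list $0$ gives total duration exactly $2$ to each action.

Let $b$ be the last action to appear in list $0$, first at position $t_0\ge J$. The earlier entries are shared with list $3e_b$, so their durations sum to at most $1/2$. The accumulated duration of each action therefore first exceeds $1/2$ at a position at least $t_0$. Let $t\ge2J-1$ be the last of these $J$ positions, and let $a$ be its action.

The vectors with coordinate $a$ equal to $1$ form a class $\cC$ of $a$ with $h(\cC)=J-1$. Each $j\in\cC$ has
\[
z_{0,t-1}(j)\le\tfrac14+2J\cdot\tfrac{\eta^2}{2}<1.
\]
Condition (P3) gives $K+1\ge3J-2$. This proves part (b).

\textit{2) An Efficient Plan with Budget $3J-3$}

Let $w_i$ solve \eqref{eq:LP}, and number the actions $1,\dots,J$. List $i$ consists of actions $1,\dots,J-1$ with duration zero, followed by actions $J,1,\dots,J-1$ with the durations given by $w_i$. The first $J$ actions separate all pairs, so (P1) holds, and (P2) is immediate. Any class of an action can be resolved by querying the other $J-1$ actions. Hence (P3) holds with $K+1=(2J-1)+(J-1)$.

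\textit{3) An Efficient Plan with Budget $2M-3$}

Choose $w_i$ to be a basic optimal solution of \eqref{eq:LP}, with support $\cA_i$. The \emph{columns} $(D_a(i,j))_{j\ne i}$, $a\in\cA_i$, are then linearly independent. In particular $|\cA_i|\le M-1$. If $|\cA_i|=M-1$, all slack variables vanish, so every constraint is tight.

We construct lists of length at most $2M-2$ in which every entry satisfies
\begin{equation}
\label{eq:goal}
t+h(\cC)\le2M-2\quad\text{for every class }\cC\not\ni i\text{ of }a_{i,t}.
\end{equation}
This implies (P3).

The \emph{parts} of an action in a set $\cS$ are the nonempty intersections of its classes with $\cS$. A nonempty set $\cS$ is \emph{flat} if every action has a part in $\cS$ of size at least $|\cS|-1$. Put $\bar h(\cS)=|\cS|-1$ if $\cS$ is flat and $\bar h(\cS)=|\cS|-2$ if it is not, with $\bar h(\emptyset)=0$. Then $h\le\bar h$, because in a set that is not flat some query always removes at least two members.

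Build a tree with root $\cM$ as follows. Flat nodes are leaves. At any other node, choose an action whose largest part is as small as possible, and let its parts be the children. Every child has at least two members fewer than its parent. A leaf $\cR$ at depth $p(\cR)$ thus satisfies
\begin{equation}
\label{eq:depth}
2p(\cR)+|\cR|\le M.
\end{equation}
Put $d(\cR)=p(\cR)+|\cR|-1\le M-1$. Following this tree and then splitting within the leaf shows that every nonempty set $\cC$ satisfies
\begin{equation}
\label{eq:hC}
h(\cC)\le\max_{\text{leaves }\cQ:\ \cQ\cap\cC\ne\emptyset}\big(p(\cQ)+|\cQ\cap\cC|-1\big).
\end{equation}

\begin{lemma}
\label{lem:twin}
Distinct leaves satisfy $d(\cR)+d(\cQ)\le M$. If equality holds, we call them \emph{twins}. Twins are the only children of their parent $\cR\cup\cQ$, and each has at least two members. If this parent is not the root, then every action has a class of size at least $M-2$.
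\end{lemma}

\begin{IEEEproof}
Let $\cS$ be the last common ancestor, at depth $k$. Write $p(\cR)=k+1+u$ and $p(\cQ)=k+1+u'$. The two children of $\cS$ containing these leaves have sizes at least $|\cR|+2u$ and $|\cQ|+2u'$. Hence
\[
M\ge2k+|\cS|\ge2k+|\cR|+|\cQ|+2u+2u'=d(\cR)+d(\cQ)+u+u'.
\]
Equality in the lemma forces $u=u'=0$, $\cS=\cR\cup\cQ$ and $|\cS|=M-2k$. Each of the two children has size at most $|\cS|-2$, so each has size at least two. If $k\ge1$, the root has a child of size exactly $M-2$. The last assertion then follows from the choice of the action at the root.
\end{IEEEproof}

We now define preliminary lists. Fix a leaf $\cR$, write $p=p(\cR)$ and $d=d(\cR)$, and let $i\in\cR$. List $i$ begins with \emph{exploration entries} of duration zero. These are the actions on the path to $\cR$, followed by the path to $i$ in a decision tree for $\cR$ in which every query splits the current set. The same tree is used for all members of $\cR$. There are at most $d$ exploration entries.

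The list ends with the \emph{confirmation entries} $(a,w_i(a))$, $a\in\cA_i$. Its length is at most $d+M-1\le2M-2$, and (P1) and (P2) hold.

Call $a\in\cA_i$ \emph{inner} if it separates two members of $\cR\setminus\{i\}$, and \emph{outer} otherwise. Since $\cR$ is flat, an inner action has parts $\{j\}$ and $\cR\setminus\{j\}$ in $\cR$ for some $j\ne i$. We say that it \emph{singles out} $j$. The columns of outer actions are constant on $\cR\setminus\{i\}$, so by linear independence there are at most $M-|\cR|+1$ outer actions. We place them before the inner ones. Their positions are then at most $d+M-|\cR|+1=p+M$.

\begin{lemma}
\label{lem:positions}
Every exploration entry satisfies \eqref{eq:goal}. A confirmation entry at position $t\le d+M-1$ satisfies \eqref{eq:goal} provided that (i) $t\le p+M$ if its action is outer, and (ii) $t\le d+M-2$ if $\cR$ has a twin.
\end{lemma}

\begin{IEEEproof}
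For an exploration entry, $t\le M-1$ and $h(\cC)\le M-2$.

For a confirmation entry, we add $t$ to each term of \eqref{eq:hC}. The term of a leaf $\cQ\ne\cR$ is at most $d(\cQ)$, and $t+d(\cQ)\le2M-2$ by Lemma~\ref{lem:twin} and (ii).

Now consider the term of $\cR$. For an outer action it is at most $p+|\cR|-2$, since $i\notin\cC$, and $t\le p+M$. For an inner action it is at most $p$, since $|\cC\cap\cR|\le1$, and $t\le p+|\cR|+M-2$. In both cases the sum is at most $2p+|\cR|+M-2$, and \eqref{eq:depth} finishes the proof.
\end{IEEEproof}

This settles every leaf without a twin. For the remaining leaves, only an entry at position $d+M-1$ is in question, and we must save one visit.

Let $\cR$ have twin $\cQ$, and put $\cS=\cR\cup\cQ$. Call $a\in\cA_i$ \emph{safe} if $\bar h(\cC\cap\cS)\le|\cQ|-1$ for every class $\cC\not\ni i$ of $a$. To resolve such a class, follow the tree as before, but on reaching $\cS$ use a decision tree of depth at most $|\cQ|-1$. Paths through $\cS$ then have length at most
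\[
(p-1)+|\cQ|-1=d(\cQ)-1=M-1-d.
\]
All other paths have length at most $M-1-d$ by Lemma~\ref{lem:twin}. Thus $h(\cC)\le M-1-d$, and a safe action satisfies \eqref{eq:goal} even at position $d+M-1$. If $\cA_i$ contains a safe action, we move it to the end of the list. No other entry moves later, so Lemma~\ref{lem:positions} covers the rest.

Call $i$ \emph{critical} if $|\cA_i|=M-1$ and $\cA_i$ has no safe action. Every hypothesis that is not critical is now settled, whichever decision tree is used within $\cR$.

\begin{lemma}
\label{lem:critical}
If $i\in\cR$ is critical, then $|\cR|\ge3$. Moreover, for each $j\in\cR\setminus\{i\}$, the set $\cA_i$ contains an action whose classes are exactly $\cR\setminus\{j\}$ and its complement in $\cM$.
\end{lemma}

\begin{IEEEproof}
Since no action is safe, each $a\in\cA_i$ has a class $\cC_a\not\ni i$ with $|\cC_a\cap\cS|\ge|\cQ|+1$. The columns form a nonsingular square matrix, whose rows are therefore distinct. So any two hypotheses other than $i$ are separated by an action in $\cA_i$.

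If $|\cR|=2$, every $\cC_a$ contains $\cQ$, which is impossible since $|\cQ|\ge2$. Hence $|\cR|\ge3$, and $\cA_i$ contains an inner action.

For $j\in\cR\setminus\{i\}$, the left side of constraint $j$ in \eqref{eq:LP} has two contributions. The outer actions contribute an amount independent of $j$. The rest comes from the inner actions that single out $j$. All constraints are tight, so this second contribution is also independent of $j$. It is positive for some $j$, and hence for all.

Let $a\in\cA_i$ single out $j$. Then $\cC_a\cap\cR\subseteq\{j\}$, so $\cC_a\cap\cS=\cQ\cup\{j\}$. The parts of $a$ in $\cS$ are thus $\cR\setminus\{j\}$ and $\cQ\cup\{j\}$. If $\cS=\cM$, we are done.

Otherwise, by Lemma~\ref{lem:twin}, $a$ has a class of size at least $M-2$. This class meets $\cQ\cup\{j\}$, which has at least three members, so it is $\cC_a$. Its complement has at most two members and contains $\cR\setminus\{j\}$, so it equals $\cR\setminus\{j\}$.
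\end{IEEEproof}

Suppose that $\cR$ contains a critical $i$. Choose $i'\in\cR\setminus\{i\}$, taking it critical if possible. We fix the exploration within $\cR$ and adjust the lists in three steps.

\emph{Step 1.} Remove the members of $\cR\setminus\{i,i'\}$ one at a time, using the actions of Lemma~\ref{lem:critical}. Each removed hypothesis has at most $d-1$ exploration entries, so its list has length at most $d+M-2$. Let $b\in\cA_i$ be the last action used. It exists because $|\cR|\ge3$.

\emph{Step 2.} Skip this step if $i'$ is not critical. Otherwise, by Lemma~\ref{lem:critical}, $\cA_{i'}$ contains an action $b'$ with the same two classes as $b$. Both $i$ and $i'$ lie in one of these classes. The columns of $b$ and $b'$ are therefore multiples of the indicator of the other class, with multipliers that are the same for $i$ as for $i'$. The two multipliers are equal, since otherwise substituting the better action would improve $w_i$ or $w_{i'}$. So we may replace $b'$ by $b$ in $w_{i'}$.

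Exchange the names $i$ and $i'$ if necessary, so that $w_{i'}(b)\le w_i(b)$. In both lists, give the exploration entry $b$ the duration $w_{i'}(b)$, and subtract this amount from the confirmation entry $b$. In list $i'$ that entry now has duration zero, and we delete it. Condition (P1) is preserved, because after this exploration entry $i$ and $i'$ have been separated from all other hypotheses.

\emph{Step 3.} Separate $i$ from $i'$ by an action $a\in\cA_i$. Such an action exists because $w_i$ is feasible, and it differs from $b$. In list $i$, give this exploration entry the duration $w_i(a)$, and delete the confirmation entry $a$. Condition (P1) is preserved, because this entry isolates $i$.

Every critical hypothesis in $\cR$ now has a list of length at most $d+M-2$, and its outer confirmation entries still have positions at most $p+M$. Lemma~\ref{lem:positions} gives \eqref{eq:goal}. In every list $i$, the total duration of each action $a$ is still $w_i(a)$. The lists therefore form an efficient plan with budget $2M-3$, which proves Theorem~\ref{thm:main}.

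\subsection{The Proof of Theorem \ref{thm:tower}}

Here $C$ denotes constants that do not depend on $c$, $K$ or the policy. Statistics written without a time argument are evaluated at $\tau$.

\textit{1) The Lower Bound in Part (a)}

For a policy with budget $K$, put $\Delta=R(\Gamma)/c-L/I^*$. We may assume $\Delta\le CL$, so that $\alpha_m\le CcL$ and $E_m\tau<\infty$. Define
\[
X=\sum_m\sum_{k\ne m}E_mN_k\quad\text{in Case I},\qquad X=\sum_mE_mN_m\quad\text{in Case II}.
\]

\begin{lemma}
\label{lem:excess}
We have
\begin{equation}
\label{eq:excess}
\Delta\ge\sum_m\pi_mE_m\Big[\tau-\frac{S_m-\max_{k\ne m}S_k}{I^*}\Big]-C,
\end{equation}
and consequently $\Delta\ge X/C-C$.
\end{lemma}

\begin{IEEEproof}
Let $\theta$ be the true index, drawn from the prior. Let $\Pi$ be the posterior at $\tau$, and put $W=1-\max_m\Pi_m$. The error probability is at least $EW$. The variable $G=S_\theta-\max_{k\ne\theta}S_k$ is integrable and differs from $\log(\Pi_\theta/(1-\Pi_\theta))$ by a bounded amount. The conditional mean of the latter, given the data, is
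\[
\sum_m\Pi_m\log\frac{\Pi_m}{1-\Pi_m}\ge-\log M+(1-W)\log\frac1W\ge\log\frac1W-\log M-1.
\]
Also, $W/c+\log(1/W)/I^*\ge(L+\log I^*+1)/I^*$ for every $W>0$. Hence $EW/c+EG/I^*\ge L/I^*-C$, which gives \eqref{eq:excess}.

Now bound the maximum below by the average. By Wald's identity, the expectation in \eqref{eq:excess} is at least
\[
\Big(1-\frac{D_g}{I^*}\Big)E_mN_m+\Big(1-\frac{D_f}{(M-1)I^*}\Big)\sum_{k\ne m}E_mN_k.
\]
In each case, the coefficient of the terms in $X$ is positive and the other coefficient is zero.
\end{IEEEproof}

Let $P_*$ be the law under which all processes have density $f$ in Case I, and all have density $g$ in Case II. The likelihood ratio of $P_m$ to $P_*$ at time $n$ is
\[
\Lambda_m(n)=e^{S_m(n)}\quad\text{in Case I},\qquad \Lambda_m(n)=e^{-\sum_{k\ne m}S_k(n)}\quad\text{in Case II}.
\]
Let visit $t$ probe process $a_t$ and end at time $n_t$. Put $n_t=0$ for $t\le0$, and $n_t=\tau$ if there are fewer than $t$ visits. Let $\mathcal B_t=\cM\setminus\{a_t\}$ in Case I and $\mathcal B_t=\{a_t\}$ in Case II.

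For $m\in\mathcal B_t$, the ratio $\Lambda_m$ is constant during visit $t$. Changing measure for each observation counted in $X$ therefore gives
\[
X=E_*Y,\qquad Y\triangleq\sum_{\text{visits }t}(n_t-n_{t-1})\sum_{m\in\mathcal B_t}\Lambda_m(n_{t-1}).
\]
In particular all visits are finite, and so $\tau<\infty$, almost surely under $P_*$.

\begin{lemma}
\label{lem:growth}
For each $\varepsilon>0$ there is a constant $B\ge1$ such that the following holds with $P_*$-probability at least $1-\varepsilon-o(1)$, uniformly in $K$ and the policy. We have $n_r\le Y$, and
\begin{equation}
\label{eq:growth}
\max\{1,\,2BY,\,2Bn_t\}\ge\ell_k\quad\text{whenever } t\ge1,\ k\ge0,\ t+kr\ge qr+\rho+1.
\end{equation}
\end{lemma}

\begin{IEEEproof}
By the strong law, we can choose $B$ so that, with probability at least $1-\varepsilon$, $|S_m(n)|\le BN_m(n)$ for all $m$ and $n$. We work on this event.

For every visit $t$, some $m\in\mathcal B_t$ has $\Lambda_m(n_{t-1})\ge e^{-Bn_{t-r}}$. In Case II this is immediate. In Case I, take a process not probed in visits $t-M+2,\dots,t$. Summing over the visits up to $t$ gives
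\begin{equation}
\label{eq:rec}
n_t\le Ye^{Bn_{t-r}}\qquad(t\ge1).
\end{equation}
In particular $n_r\le Y$.

After time $\sigma=n_{qr+\rho+1}$, at most $M-2<h(\cM)$ visits remain. Lemma~\ref{lem:forced} gives
\[
P_*\Big(\min_m\Lambda_m(\sigma)\ge e^{-L/2}\Big)\le e^{L/2}\sum_m\alpha_m=o(1).
\]
Since $\Lambda_m(\sigma)\ge e^{-B\sigma}$ on our event, we may also assume that $2B\sigma\ge L$.

Let $y$ be the left side of \eqref{eq:growth}. By \eqref{eq:rec}, $2Bn_{t+r}\le ye^{y/2}\le e^y$. By induction, $2Bn_{t+kr}$ is at most the $k$-fold exponential of $y$. It is also at least $2B\sigma\ge L$. Taking $k$ logarithms and using $y\ge1$ gives $y\ge\ell_k$.
\end{IEEEproof}

Take $\varepsilon=1/4$. By Markov's inequality, $Y\le4X$ with probability at least $3/4$. For small $c$, this event meets the event of Lemma~\ref{lem:growth}. Taking $t=r$ and $k=q$ in \eqref{eq:growth} gives $\max\{1,8BX\}\ge\ell_q$. Lemma~\ref{lem:excess} now yields $\Delta\ge\ell_q/C-C$.

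\textit{2) The Lower Bound in Part (b)}

We are in Case I and $K$ is fixed, so $\ell\triangleq\ell_q\to\infty$. We may assume $\Delta=O(\ell)$, and then $X=O(\ell)$. Wald's second identity gives $E_m|S_k+D_fN_k|=O(\sqrt\ell)$ for $k\ne m$. Since $E_mS_m=D_gE_mN_m$, inequality \eqref{eq:excess} implies
\begin{equation}
\label{eq:F}
\Delta\ge\sum_m\pi_mE_mF_m(\tau)-o(\ell),\qquad
F_m(n)\triangleq\sum_{k\ne m}N_k(n)-\frac{D_f}{D_g}\min_{k\ne m}N_k(n).
\end{equation}
Because $D_f\le D_g$, the function $F_m$ is nonnegative and nondecreasing in each count.

Let $\sigma_m$ be the time just before the first observation of process $m$, or $\tau$ if there is none. The history up to $\sigma_m$ has the same law under $P_m$ and $P_*$. Hence $E_mF_m(\tau)\ge E_*F_m(\sigma_m)$.

Fix a small $\varepsilon>0$. We claim that, with $P_*$-probability at least $1-\varepsilon-o(1)$, there is a time $n\le n_{M-1+\rho}$ at which $M-1$ processes have $S_m(n)\le-(1-\varepsilon)\ell$.

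If $q=0$, then $K+1=M-1+\rho$ and $\ell=L$. The claim holds with $n=\tau$ by Markov's inequality, because
\[
E_*\sum_{m\ne\delta}e^{S_m}=\sum_m\alpha_m=O(Le^{-L}).
\]

If $q\ge1$, then $Y\le\ell^2$ with probability tending to one. Apply \eqref{eq:growth} with $t=M+\rho$ and $k=q-1$. For small $c$ it gives $2Bn_{M+\rho}\ge\ell_{q-1}=e^\ell$. So some visit $u\le M+\rho$ has length at least $e^\ell/(4BM)$. By the definition of $Y$,
\[
e^{S_m(n_{u-1})}\le4BM\ell^2e^{-\ell}\qquad\text{for all } m\ne a_u.
\]
This proves the claim.

Call a process \emph{full} once it has been observed at least $(1-2\varepsilon)\ell/D_f$ times. By the claim and the strong law, with probability at least $1-\varepsilon-o(1)$ there are $M-1$ full processes at time $n_{M-1+\rho}$. A visit adds at most one full process. On this event there are therefore at least $v-1-\rho$ full processes at time $n_{v-1}$, for each $v\le M$.

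Order the processes as $m_1,\dots,m_M$ by their first visits, putting an unvisited process last. Then $\sigma_{m_v}\ge n_{v-1}$, and $m_v$ is not full at time $n_{v-1}$. Monotonicity gives
\[
F_{m_v}(\sigma_{m_v})\ge(1-2\varepsilon)\,\ell\,\Big[\frac{(v-1-\rho)^+}{D_f}-\frac{\mathbf 1\{\rho=0,\ v=M\}}{D_g}\Big].
\]
The bracket is nondecreasing in $v$. By the rearrangement inequality, $\sum_m\pi_mF_m(\sigma_m)\ge(1-2\varepsilon)\kappa_\rho\ell$ on this event. Take expectations, use \eqref{eq:F}, and let $\varepsilon\to0$. This gives $\liminf\Delta_K/\ell_q\ge\kappa_\rho$.

\textit{3) The Upper Bound in Case I}

Probe the processes in the cyclic order $1,\dots,M,1,\dots$. At visit $t\le K+1$, run an SPRT on the sum of $\log(g/f)$ over that visit. Its lower threshold is $-x_t$, where
\[
x_t=\ell_{\lfloor(K+1-t)/(M-1)\rfloor}.
\]
Its upper threshold is $L$ for $t<M$, and $L-x_1$ for $t\ge M$. The latter is positive whenever such visits are allowed. At an upper exit, declare the current process. After $K+1$ lower exits, declare the process not probed in the last $M-1$ visits.

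Under $H_m$, a visit $u$ to process $m$ ends in a lower exit with conditional probability at most $e^{-x_u}\le e^{-1}$. So visit $t$ occurs with probability at most $Ce^{-t/M}$, and the expected switching cost is $O(c)$.

Suppose that $t>m$ and that visit $t$ is not to process $m$. The latest earlier visit $u$ to $m$ has $u\ge t-(M-1)$, so $x_u\ge\max\{x_1,\log x_t\}$. Hence
\begin{equation}
\label{eq:reach}
P_m(\text{visit $t$ occurs})\le Ce^{-t/M}\min\{e^{-x_1},1/x_t\}.
\end{equation}

An upper exit at a normal process has probability at most $c$ for each $t<M$. By \eqref{eq:reach}, it has probability at most $Ce^{-t/M}c$ for $t\ge M$. A wrong declaration after $K+1$ lower exits requires a lower exit of process $m$ in one of the last $M-1$ visits, where $x_t=L$. Thus $\alpha_m\le Cc$.

A visit to a normal process has conditional expected length at most $x_t/D_f+C$. By \eqref{eq:reach}, those with $t>m$ contribute at most $C$ in total.

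Every earlier visit to process $m$ ends with a negative sum. The policy therefore stops by the time $S_m$ reaches $L$, or $L-x_1$ if $m=M$. Lorden's bound gives $E_mN_m\le(L-x_1\mathbf 1\{m=M\})/D_g+C$. Altogether,
\[
\Delta_K\le\frac1{D_f}\sum_m\pi_m\sum_{t<m}x_t-\frac{\pi_Mx_1}{D_g}+C.
\]
Here $x_t=\ell_{q+1}$ for $t\le\rho$, and $x_t=\ell_q$ for $\rho<t\le M-1$. So $\Delta_K\le\kappa_\rho\ell_q+C\ell_{q+1}$. This gives the upper bound in part (b), and in Case I of part (a).

\textit{4) The Upper Bound in Case II}

Keep a counter $u$, initially zero, and at most one \emph{suspect}, initially none. Each visit goes to a process that is neither eliminated nor the suspect. It runs an SPRT on its own observations, with lower threshold $-L$ and upper threshold $\ell_{q-u}+\log(2M)$.
\begin{itemize}
\item A lower exit eliminates the process. If only one process remains, it is declared.
\item An upper exit with $u<q$ makes this process the suspect, replacing the previous one, and increases $u$ by one.
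\item An upper exit with $u=q$ declares this process.
\end{itemize}
At most $q+M-2=K$ visits precede the final one, so the policy has budget $K$.

Work under $H_m$. At each counter value there are at most $M-1$ visits to normal processes and at most one visit to process $m$. Call an upper exit at a normal process \emph{false}. Given the past when the counter reaches $u$, a false exit at that value has probability at most
\[
\tfrac12e^{-\ell_{q-u}}\le\tfrac1{2e}.
\]
Two consecutive upper exits occur at different processes, so one of them is false. The counter therefore reaches $u$ with probability at most $e^{-\lfloor u/2\rfloor}$. Hence the expected number of visits is bounded, and the expected switching cost is $O(c)$. An error requires the elimination of $m$ or a false exit at $u=q$, so $\alpha_m\le Cc$.

Earlier visits to a normal process $k$ end with positive sums. That process is therefore eliminated by the time $S_k$ reaches $-L$, and $E_mN_k\le L/D_f+C$. The normal processes together contribute at most $L/I^*+C$ observations.

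A visit to $m$ at counter value $u$ has conditional expected length at most $C\ell_{q-u}$. For $u\ge1$, it requires a false exit at value $u-1$. This has probability at most
\[
e^{-\lfloor(u-1)/2\rfloor}e^{-\ell_{q-u+1}}\le e^{-\lfloor(u-1)/2\rfloor}/\ell_{q-u}.
\]
Summing over $u$ gives $E_mN_m\le C\ell_q$. Thus $\Delta_K\le C\ell_q$.

Finally, $\ell_q$ stays bounded as $c\to0$ if and only if $q\ge\log^*L-O(1)$. This gives the last assertion of part (a) and completes the proof of Theorem~\ref{thm:tower}.

\begin{thebibliography}{19}

\bibitem{Chernoff}
H.~Chernoff, ``Sequential design of experiments,'' \emph{Ann. Math. Statist.}, vol.~30, no.~3, pp. 755--770, 1959.

\bibitem{Wald}
A.~Wald, \emph{Sequential Analysis}. Wiley, 1947.

\bibitem{Bessler}
S.~A. Bessler, ``Theory and applications of the sequential design of experiments, $k$-actions and infinitely many experiments, Part I,'' Stanford Univ., Tech. Rep., 1960.

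\bibitem{KS}
J.~Kiefer and J.~Sacks, ``Asymptotically optimum sequential inference and design,'' \emph{Ann. Math. Statist.}, vol.~34, no.~3, pp. 705--750, 1963.

\bibitem{NAV}
S.~Nitinawarat, G.~K. Atia, and V.~V. Veeravalli, ``Controlled sensing for multihypothesis testing,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~10, pp. 2451--2464, 2013.

\bibitem{NJ}
M.~Naghshvar and T.~Javidi, ``Active sequential hypothesis testing,'' \emph{Ann. Statist.}, vol.~41, no.~6, pp. 2703--2738, 2013.

\bibitem{CZ}
K.~Cohen and Q.~Zhao, ``Active hypothesis testing for anomaly detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~3, pp. 1432--1450, 2015.

\bibitem{PC}
C.~Peng and J.~Cheng, ``Beyond KL divergence in sequential experiment design,'' arXiv:2612.34882, 2026.

\bibitem{VS}
N.~K. Vaidhiyan and R.~Sundaresan, ``Active search with a cost for switching actions,'' in \emph{Proc. Information Theory and Applications Workshop}, 2015, pp. 17--24.

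\bibitem{DBS}
F.~Qin, D.~Chen, H.~Feng, Q.~Zhao, T.~Yang, and B.~Hu, ``Active anomaly detection with switching cost,'' arXiv:1810.11800.

\bibitem{LC}
T.~Lambez and K.~Cohen, ``Anomaly search with multiple plays under delay and switching costs,'' arXiv:2108.03082, 2021.

\bibitem{URH}
M.~Ubl, B.~D. Robinson, and M.~T. Hale, ``Anomaly search over many sequences with switching costs,'' arXiv:2303.09647, 2023.

\bibitem{Lorden77}
G.~Lorden, ``Nearly-optimal sequential tests for finitely many parameter values,'' \emph{Ann. Statist.}, vol.~5, no.~1, pp. 1--21, 1977.

\bibitem{Dasgupta}
S.~Dasgupta, ``Analysis of a greedy active learning strategy,'' in \emph{Advances in Neural Information Processing Systems}, 2004.

\bibitem{GJL}
K.~Gan, S.~Jia, and A.~Li, ``Greedy approximation algorithms for active sequential hypothesis testing,'' arXiv:2103.04250, 2021.

\bibitem{HS}
J.~P. Hardwick and Q.~F. Stout, ``Flexible algorithms for creating and analyzing adaptive sampling procedures,'' in \emph{New Developments and Applications in Experimental Design}, IMS Lecture Notes--Monograph Series, vol.~34, 1998, pp. 91--105.

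\bibitem{SX}
D.~Simchi-Levi and Y.~Xu, ``Phase transitions and cyclic phenomena in bandits with switching constraints,'' in \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{AAAK}
A.~Agarwal, S.~Agarwal, S.~Assadi, and S.~Khanna, ``Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons,'' in \emph{Proc. Conference on Learning Theory}, 2017.

\bibitem{Lorden70}
G.~Lorden, ``On excess over the boundary,'' \emph{Ann. Math. Statist.}, vol.~41, no.~2, pp. 520--527, 1970.

\end{thebibliography}
\end{document}
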